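\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kde}{\mathrm{kde}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Paragraph}[1]{\paragraph*{#1:}}

\title{The Capacity of the Domain Determines\\ the Size of Coresets for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for Nadaraya--Watson kernel regression is a small weighted set whose regression function is uniformly close to that of the full data. The regression function is a ratio whose denominator can be exponentially small. Published bounds avoid this difficulty by excluding queries of low density, or else are exponential in the squared radius of the domain.

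We determine the worst-case coreset size at constant accuracy, up to polylogarithmic factors, for every convex domain in every dimension, with no query in the domain excluded. The answer is the \emph{capacity} $C$ of the domain, the reciprocal of the least kernel energy of a probability measure on it. The central result is an exact identity: the largest total sensitivity of a data set in the domain equals $C$. From it we obtain coresets of size $C\eps^{-2}\,\mathrm{polylog}(C/\eps)$, with no other dependence on the dimension, the diameter, the density or the number of points. Every convex domain requires subsets of size $\Omega(C)$, and $\eps^{-2}$ is optimal for a bound in terms of capacity. The results cover Gaussian, Laplace and common Mat\'ern kernels. Among the kernels $\exp(-\|p-q\|^a)$ with $a\ge1$, they hold exactly when $a\le 2$.
\end{abstract}

\section{Introduction}

Kernel regression~\cite{Nad64,Wat64} predicts the value at a query by averaging the observed values, weighted by their similarity to the query. The model is the data set itself, so both storage and evaluation grow with the data. Zheng and Phillips~\cite{ZP17} proposed to replace the data by a coreset with a worst-case error guarantee, and proved the first size bounds.

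Their guarantee applies where the kernel density exceeds a threshold $\rho$. This leaves out gaps in the data and its sparse regions, which is where one relies on interpolation, and where they saw some of their methods fail. They also left open how small a coreset can be. We address both points with one question. \emph{If the data and the queries lie in a given domain, how many points are needed to preserve the regression function on all of that domain?}

\subsection{Basic Definitions}

We measure distances in units of the bandwidth, and logarithms are natural unless marked otherwise. Call a kernel \emph{admissible} if $K(p,q)=\exp(-v(\|p-q\|))$, where $v:[0,\infty)\to[0,\infty)$ satisfies
\[
v(0)=0,\qquad v(1)=1,\qquad v \text{ is convex},\qquad g(s):=v(\sqrt s)\text{ is concave}.
\]
The condition $v(1)=1$ only fixes the unit of length. Examples are the Gaussian kernel $v(r)=r^2$, the Laplace kernel $v(r)=r$, and the powers between them. After rescaling $r$, so are the Mat\'ern kernels $(1+r)e^{-r}$ and $(1+r+r^2/3)e^{-r}$. We write $V(u)=v(\|u\|)$. The definition implies that $v$ is continuous and strictly increasing, that $V$ is convex, that $g$ is subadditive, and that
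\begin{equation}\label{eq:growth}
\lambda v(r)\le v(\lambda r)\le\lambda^2v(r)\qquad\text{for }\lambda\ge1 .
\end{equation}

A \emph{data set} $P$ is a finite set of points $p$, each with a location $p_x\in\R^d$, a value $p_y$, and a weight $w_p>0$. Raw data has $w_p=1/|P|$. Values may be scalars or vectors in a Euclidean space of any dimension. Define
\[
\kde_P(q)=\sum_{p\in P}w_pK(p_x,q),\qquad
a_p(q)=\frac{w_pK(p_x,q)}{\kde_P(q)},\qquad
\reg_P(q)=\sum_{p\in P}a_p(q)\,p_y .
\]
We call $a_p(q)$ the \emph{share} of $p$ at $q$. Let $P_x$ be the set of locations and let $M=\max_{p,p'\in P}\|p_y-p'_y\|$.

The \emph{energy} of a finitely supported probability measure $\mu$, and the \emph{capacity} of a bounded nonempty set $D\subset\R^d$, are
\[
\En(\mu)=\sum_{x,x'}\mu(x)\mu(x')K(x,x'),\qquad \capa(D)=\sup_{\mu\text{ on }D}\frac1{\En(\mu)}\in[1,\infty).
\]
The capacity depends only on the kernel and the set. Informally, it counts the points of $D$ that the kernel can tell apart.

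\subsection{Coresets}

A \emph{domain} is a nonempty compact convex set $D\subset\R^d$, and we consider data with $P_x\subset D$. One may always take the convex hull of the locations and the intended queries. A data set $S$ is an \emph{$\eps$-coreset} of $P$ on $D$ if
\[
\|\reg_P(q)-\reg_S(q)\|\le\eps M\qquad\text{for every }q\in D .
\]
This is the error measure of~\cite{ZP17}, with the condition $\kde_P(q)\ge\rho$ replaced by $q\in D$. We call $S$ a \emph{subset coreset} if it is a reweighted subset of $P$. We call it a \emph{free coreset} if its locations are anywhere in $D$ and its values are anywhere in the convex hull of the values of $P$. Free coresets include those formed by averaging groups of points.

Throughout we write
\[
C=\capa(D),\qquad \Lambda=\log(4C),\qquad \Delta=\max\{1,\operatorname{diam}D\}.
\]

\subsection{Our Approach}

The natural analysis bounds the additive errors in the numerator and denominator of $\reg_P$, and then divides by $\kde_P(q)$. For the Gaussian kernel this density can be as small as $e^{-\Delta^2}$ inside $D$. The resulting bounds are exponential in $\Delta^2$ even on a line.

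We work with the shares instead. The \emph{sensitivity}~\cite{LS10} of a point and the \emph{total sensitivity} of a data set are
\[
s_p=\max_{q\in D}a_p(q),\qquad T(P)=\sum_{p\in P}s_p .
\]
A point often has its largest share at a distant query, deep inside a gap of the data. There, moving a point by $1/\Delta$ can change its share by a constant factor. So it is not clear that the scale of the bandwidth is relevant at all.

Our main step pairs each data point with its best query and considers the \emph{midpoint} of the pair. If two pairs have nearby midpoints, then at least one of the two data points competes for the query of the other. Since the shares at a query sum to one, the midpoints must be spread out. This forces the measure that puts mass $s_p/T(P)$ on each midpoint to have energy at most $1/T(P)$. Convexity places the midpoints in $D$.

A second step removes the dimension from the sampling bound. A convex set of capacity $C$ lies close to a flat of dimension $O(\log C)$. This limits the number of essentially different queries.

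\subsection{Our Results}

In both theorems $K$ is admissible and $D$ is an arbitrary domain. All implied constants are absolute.

\begin{theorem}\label{thm:identity}
$\displaystyle\sup_{P:\,P_x\subset D}T(P)=\capa(D)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/4$ and $L=\log(4C/\eps)$.
\begin{enumerate}
\item[(a)] Every data set in $D$ has a subset $\eps$-coreset $S$ on $D$ of size
\[
O\!\left(\frac{C}{\eps^2}\min\{d\Lambda,\;L^7\}\right).
\]
It also satisfies $|\kde_S(q)-\kde_P(q)|\le\eps\,\kde_P(q)$ for all $q\in D$. For the Gaussian kernel, one such set has both properties for all bandwidths $\sigma\ge1$ at once.
\item[(b)] Some data set in $D$ with values $\pm1$ requires $\Omega(C)$ points in every subset $\frac14$-coreset. In the worst case, free $\frac14$-coresets require $\Omega(C/\min\{d\Lambda,\Lambda^5\})$ points, and arbitrary summaries of this accuracy require $\Omega(C)$ bits.
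\item[(c)] If $B$ is a unit ball of large enough dimension, then $D\times B$ has capacity between $C$ and $e^4C$, and requires subset $\eps$-coresets of size $\Omega(C/\eps^2)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) concern the same domain, so they characterize each domain individually. If each query only has to succeed with probability $9/10$, the logarithms disappear, and the optimal subset size at constant $\eps\le1/4$ is $\Theta(C)$ (Corollary~\ref{cor:each}). For the Gaussian and Laplace kernels the construction takes polynomial time.

Section~\ref{sec:examples} estimates the capacity in three cases. In constant dimension $C=O(\Delta^d)$. For softmax attention with unit keys and queries of norm $R\ge d/2$, we have $C\le(2eR/d)^{d/2}$. For the Gaussian kernel on a polytope with $n$ vertices, $C\le\exp(5\Delta\sqrt{\log n})$.

\subsection{Related Work}

Zheng and Phillips~\cite{ZP17} showed that a random sample of size $O(\eps^{-2}\rho^{-2}d\log(1/\rho))$ suffices above the threshold $\rho$. For constant $d$, so does a grid with $O((\Delta/\eps\rho)^d)$ points. Coresets for kernel density estimates with additive error are well understood~\cite{PT18a,PT18b}, but they too give regression bounds only above a threshold. Tukan et al.~\cite{Tuk23} used the same sensitivities as we do to obtain relative error for Gaussian kernel sums. For data in the unit ball and queries of norm at most $r$, their size bound has a factor $e^{12r^2}d^{1.5}$.

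Softmax attention is weighted Gaussian kernel regression, and the strongest recent bounds are stated in that form. Suppose keys have norm at most $1$ and queries at most $R$. Liberty, Andoni and Kleiner~\cite{LAK26} give coresets of size $O(\sqrt d\,e^{R+o(R)}/\eps)$, with a nearly matching lower bound when the key dimension is large. Cohen~\cite{Coh26} sharpens this, makes it constructive, and gives the dimension-free bound $O(e^{2R}/\eps^2)$. Chen et al.~\cite{Chen26} prove nearly tight per-query streaming bounds in two high-dimensional regimes. These results concern balls. The coresets of~\cite{LAK26,Coh26} are unweighted, and their dependence on $\eps$ is better than ours when $d\ll\eps^{-2}$. Our bounds adapt to the shape of the domain, and on balls they improve the factor $e^R$ exponentially once $R\ge d$.

Our capacity is the \emph{maximum diversity} studied by Leinster and Meckes~\cite{Mec13,LM16}. Their theorem implies $\sum_pa_p(p_x)\le\capa(P_x)$, where each point is queried only at its own location; see also~\cite{Wil15}. With the triangle inequality this already gives Theorem~\ref{thm:identity} for the Laplace kernel. The new content is that letting each point choose its query costs nothing, for all admissible kernels. In information theory $T(P)$ is called a Shtarkov sum. Mourtada~\cite{Mou23} identified it with the Wills functional when the kernel is Gaussian and the data is replaced by Lebesgue measure.

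Describing a pair by its midpoint is Minty's device~\cite{Min62}, which is also used in entropic optimal transport~\cite{MS23}. Sampling by sensitivity is due to Langberg and Schulman~\cite{LS10}; see also~\cite{FL11}. Our analysis of the sample follows the symmetrization and chaining scheme of Rudelson and Vershynin~\cite{RV08}. The covering lemma borrows Zhang's perceptron argument~\cite{Zha02}, and the nearest-point anchor used in terminal embeddings~\cite{NN19}. The orthogonal-vector construction for part (c) is modeled on~\cite{PT18a}.

\section{Subset Selection Method}\label{sec:method}

Algorithm~\ref{alg:sample} samples points in proportion to their sensitivities, and reweights them so that kernel sums are unbiased. Repeated points can be merged by adding their weights.

\begin{algorithm}[h]
\caption{\textbf{Sensitivity-Sample}$(P,D,m)$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE For each $p\in P$ find $\hat s_p\in[s_p,2s_p]$; set $\hat T=\sum_p\hat s_p$
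\FOR{$j\leftarrow1$ to $m$}
\STATE Independently draw $p\in P$ with probability $\hat s_p/\hat T$
\STATE Add $p$ to $S$ with weight $w_p\hat T/(m\hat s_p)$
\ENDFOR
\STATE return $S$
\end{algorithmic}
\end{algorithm}

\Paragraph{Gaussian kernel}
Here
\[
\log\frac1{a_p(q)}=\log\sum_{p'\in P}\frac{w_{p'}}{w_p}\exp\big(\|p_x\|^2-\|p'_x\|^2+2\langle p'_x-p_x,q\rangle\big)
\]
is convex in $q$. The first step of the algorithm minimizes this function over $D$ to additive error $\log2$. When $D$ is a ball or an explicitly given polytope, standard convex optimization does this in polynomial time.

\Paragraph{Laplace kernel}
The triangle inequality gives $K(p'_x,q)/K(p_x,q)\ge K(p'_x,p_x)$. Hence $s_p=a_p(p_x)$, and all sensitivities can be computed in $O(d|P|^2)$ time.

\section{Analysis}\label{sec:analysis}

We first prove the identity and state the covering lemma. We then bound the error of Algorithm~\ref{alg:sample} and prove the lower bounds.

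\Paragraph{Structural results}
The following inequality uses both conditions in the definition of an admissible kernel.

\begin{lemma}\label{lem:mid}
Let $x,q,x',q'\in\R^d$, and put $z=(x+q)/2$ and $z'=(x'+q')/2$. Then
\[
K(x,q')\,K(x',q)\ \ge\ K(x,q)\,K(x',q')\,K(z,z')^2 .
\]
\end{lemma}
\begin{proof}
Put $u=z-z'$ and $b=\frac12\big((x-q)+(x'-q')\big)$. Then $u+b=x-q'$ and $u-b=q-x'$. We have
\[
V(u+b)+V(u-b)\le2g(\|u\|^2+\|b\|^2)\le2V(u)+2V(b)\le2V(u)+V(x-q)+V(x'-q').
\]
The first step uses concavity of $g$ and the parallelogram law. The second uses subadditivity of $g$, and the third uses convexity of $V$. Now negate and exponentiate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Number the points of $P$, and let $x_i$, $a_i$ and $s_i$ be their locations, shares and sensitivities. Choose $q_i\in D$ with $a_i(q_i)=s_i$, and put $z_i=(x_i+q_i)/2\in D$. The matrix $A_{ij}=a_j(q_i)$ has row sums $1$ and diagonal entries $s_i$. The weights and the denominators cancel in its cross ratios, so Lemma~\ref{lem:mid} gives
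\[
\frac{A_{ij}A_{ji}}{s_is_j}=\frac{K(x_j,q_i)K(x_i,q_j)}{K(x_i,q_i)K(x_j,q_j)}\ge K(z_i,z_j)^2 .
\]
Therefore
\[
s_is_jK(z_i,z_j)\le\sqrt{s_iA_{ij}\cdot s_jA_{ji}}\le\tfrac12(s_iA_{ij}+s_jA_{ji}).
\]
Write $T=T(P)$ and sum over all $i$ and $j$. The right side sums to $T$. The left side sums to $T^2\En(\mu)$, where $\mu=\sum_i(s_i/T)\delta_{z_i}$ is a probability measure on $D$. Hence $T\le1/\En(\mu)\le\capa(D)$.

Conversely, let $\mu$ be a finitely supported probability measure on $D$. Let $P$ consist of its atoms, with weights $\mu(x)$. Querying each point at its own location and applying Jensen's inequality gives
\[
T(P)\ge\sum_x\frac{\mu(x)}{\kde_P(x)}\ge\frac1{\sum_x\mu(x)\kde_P(x)}=\frac1{\En(\mu)} .
\]
Take the supremum over $\mu$.
\end{proof}

The same proof applies to any compact query set $U$, convex or not. It bounds the total sensitivity by $\capa\big(\frac12(P_x+U)\big)$.

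The Gaussian kernel of bandwidth $\sigma\ge1$ is $K^t$ with $t=\sigma^{-2}$. Write $a_p(q,t)$ for the shares under $K^t$.

\begin{lemma}\label{lem:band}
For the Gaussian kernel, $a_p(q,t)\le s_p$ for all $q\in D$ and $t\in(0,1]$.
\end{lemma}
\begin{proof}
Let $x=p_x$ and $q'=(1-t)x+tq\in D$, so that $x-q'=t(x-q)$. For every $x'$,
\[
t\big(\|x'-q\|^2-\|x-q\|^2\big)=t\|x'-x\|^2+2\langle x'-x,x-q'\rangle\le\|x'-q'\|^2-\|x-q'\|^2 .
\]
Thus each term of $1/a_p(q,t)$ is at least the corresponding term of $1/a_p(q')$.
\end{proof}

The next lemma bounds the number of essentially different queries. It is proved in Appendix~\ref{ap:cover}.

\begin{lemma}\label{lem:cover}
We have $\Delta\le2C\Lambda$, and so $\log\Delta=O(\Lambda)$. Moreover, let $x_1,\dots,x_m\in D$ with $m\ge2$, and let $0<\eta\le1$. Put
\[
H_m(\eta)=\min\big\{d(\Lambda+\log(1/\eta)),\ \Lambda^4\eta^{-2}\log m\big\}.
\]
Then $D$ can be partitioned into $\exp(O(H_m(\eta)))$ cells so that, whenever $q$ and $\tilde q$ share a cell,
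\[
|V(x_j-q)-V(x_j-\tilde q)|\le\eta\qquad\text{for all }j .
\]
\end{lemma}

\subsection{Accuracy of Sensitivity Sampling}

The following theorem proves Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:sample}
There is an absolute constant $c$ such that, if $m\ge cC\eps^{-2}\min\{d\Lambda,L^7\}$, the output of Algorithm~\ref{alg:sample} satisfies all error bounds of Theorem~\ref{thm:main}(a) with probability at least $9/10$. If $m\ge160C/\eps^2$, it satisfies them at any one fixed query with probability at least $9/10$.
\end{theorem}
\begin{proof}
Let $\mathcal Q=D\times(0,1]$ for the Gaussian kernel, and $\mathcal Q=D\times\{1\}$ otherwise. For $\omega=(q,t)\in\mathcal Q$, write $a_p(\omega)$, $\kde(\omega)$ and $\reg(\omega)$ for the quantities at $q$ under $K^t$. Let $p_1,\dots,p_m$ be the sample, with locations $x_1,\dots,x_m$, and set
\[
f_j(\omega)=\frac{\hat T}{m\hat s_{p_j}}\,a_{p_j}(\omega).
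\]
Theorem~\ref{thm:identity} gives $\hat T\le2C$. With Lemma~\ref{lem:band}, this gives
\begin{equation}\label{eq:flat}
0<f_j(\omega)\le2C/m .
\end{equation}
Fix one value $y_0$ of the data. Put $\zeta_p=(p_y-y_0)/M$, or $\zeta_p=0$ if $M=0$. Put $\xi_p=(1,\zeta_p)$, so that $\|\xi_p\|\le\sqrt2$. Define
\[
X(\omega)=\Big\|\sum_jf_j(\omega)\xi_{p_j}-\sum_pa_p(\omega)\xi_p\Big\|,\qquad X=\sup_{\omega\in\mathcal Q}X(\omega).
\]
The second sum is the expectation of the first. By~\eqref{eq:flat}, $X$ is bounded.

\emph{It suffices to show $X\le\eps/2$.} Fix $\omega$. Let $F=\sum_jf_j$, $G=\sum_jf_j\zeta_{p_j}$ and $G_0=\sum_pa_p\zeta_p$. Then $F=\kde_S/\kde_P$ and $|F-1|\le X(\omega)$. Also $\reg_S=y_0+MG/F$ and $\reg_P=y_0+MG_0$. Since $\|G/F\|\le1$,
\[
\|G/F-G_0\|\le\|G/F\|\,|1-F|+\|G-G_0\|\le2X(\omega).
\]

\emph{One query.} By independence and~\eqref{eq:flat},
\[
\E X(\omega)^2\le2\sum_j\E f_j(\omega)^2\le\frac{4C}m\sum_j\E f_j(\omega)=\frac{4C}m .
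\]
So $\Pr[X(\omega)>\eps/2]\le16C/(m\eps^2)$, which proves the second claim.

\emph{All queries.} Let $\chi_1,\dots,\chi_m$ be independent random signs, and for $u\in\R^m$ put $Y(u)=\|\sum_j\chi_ju_j\xi_{p_j}\|$. Write $f(\omega)=(f_j(\omega))_j$. The symmetrization inequality (see~\cite{BLM13}) gives
\[
\E X\le2\,\E\sup_\omega Y(f(\omega)).
\]
Condition on the sample. We have $\|f(\omega)\|_1\le1+X$ for all $\omega$. By~\eqref{eq:flat}, it follows that
\[
\|f(\omega)\|_2\le b:=(1+X)\sqrt{2C/m}.
\]
The variable $Y(u)$ has mean at most $\sqrt2\|u\|_2$, and flipping $\chi_j$ changes it by at most $2\sqrt2|u_j|$. McDiarmid's inequality and a union bound then give, for every finite set $U\subset\R^m$,
\begin{equation}\label{eq:max}
\E_\chi\max_{u\in U}Y(u)=O\Big(\sqrt{\log(2|U|)}\,\max_{u\in U}\|u\|_2\Big).
\end{equation}

Up to a term that does not depend on $\omega$, we have
\[
\log f_j(\omega)=-tV(x_j-q)-\log\kde_P(\omega).
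\]
Here $0\le V(x_j-q)\le\Delta^2$, and $\log\kde_P(\omega)$ ranges within an interval of length $\Delta^2$. Given $\eta\in(0,1]$, classify $\omega$ by three things: the cell of $q$ in Lemma~\ref{lem:cover} at precision $\eta/3$, the value of $t$ to within $\eta/(3\Delta^2)$, and the value of $\log\kde_P(\omega)$ to within $\eta/3$. Since $\log\Delta=O(\Lambda)$, there are $\exp(O(H_m(\eta)))$ classes. Within a class, each $\log f_j$ varies by at most $\eta$.

Do this for $\eta=2^{-\ell}$, where $0\le\ell\le J:=\lceil\log_2(480/\eps)\rceil$. Choose a representative of each class, and let $\omega_\ell$ represent the class of $\omega$ at level $\ell$. Since $e^\eta-1\le2\eta$,
\[
|f_j(\omega_\ell)-f_j(\omega)|\le2^{1-\ell}f_j(\omega)\qquad\text{for all }j.
\]
Decompose
\[
f(\omega)=f(\omega_0)+\sum_{\ell=1}^J\big(f(\omega_\ell)-f(\omega_{\ell-1})\big)+\big(f(\omega)-f(\omega_J)\big).
\]
The term at level $\ell\ge0$ has Euclidean norm at most $6\cdot2^{-\ell}b$. As $\omega$ varies, it takes $\exp(O(H_m(2^{-\ell})))$ values. The final term has $\ell_1$ norm at most $2^{1-J}(1+X)$. Apply~\eqref{eq:max} at each level, and the triangle inequality to the final term. This gives
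\[
\E_\chi\sup_\omega Y(f(\omega))\le O(\Gamma b)+3\cdot2^{-J}(1+X),
\]
where
\[
\Gamma=\sum_{\ell=0}^J2^{-\ell}\sqrt{H_m(2^{-\ell})}=O\Big(\min\big\{\sqrt{d\Lambda},\ \Lambda^2J\sqrt{\log m}\big\}\Big).
\]
Taking the expectation over the sample, we obtain
\[
\E X\le\kappa(1+\E X),\qquad\text{where }\kappa=O\big(\Gamma\sqrt{C/m}\big)+\eps/80 .
\]
We claim that $\kappa\le\eps/40$ when $c$ is large. This is immediate if $m\ge cC\eps^{-2}d\Lambda$. Otherwise $m\ge m_0:=cC\eps^{-2}L^7$. Since $\log m_0\le(9+\log c)L$, we then have
\[
\frac m{\log m}\ge\frac{c}{9+\log c}\,C\eps^{-2}L^6,
\]
and the claim follows from $\Lambda^4J^2=O(L^6)$. Hence $\E X\le2\kappa\le\eps/20$. Markov's inequality gives $X\le\eps/2$ with probability at least $9/10$.
\end{proof}

\subsection{Lower Bounds}

An \emph{isolating family} of size $N$ consists of weighted locations $x_1,\dots,x_N\in D$ and queries $q_1,\dots,q_N\in D$ with $a_i(q_i)\ge9/10$ for all $i$. For $y\in\{\pm1\}^N$, let $P^y$ be the data set that assigns the value $y_i$ to $x_i$. Then $y_i\reg_{P^y}(q_i)\ge8/10$ and $M\le2$. So any estimate $\hat y_i$ of $\reg_{P^y}(q_i)$ with error at most $M/4$ satisfies
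\begin{equation}\label{eq:margin}
y_i\hat y_i\ge3/10 .
\end{equation}

\begin{lemma}\label{lem:isolate}
Suppose a nonnegative kernel has an isolating family of size $N$. Then summaries with error $M/4$ require $N$ bits, and subset $\frac14$-coresets require $N/30$ points, for some $P^y$. The bound on subsets also holds for random subsets that are accurate at each fixed query with probability $9/10$.
\end{lemma}
\begin{proof}
By~\eqref{eq:margin}, the summary determines $y$. This proves the bound on bits.

Suppose that $m\le N$ points suffice for every $y$, in the randomized sense. By averaging, each $y$ has a coreset $S$ that is accurate at all but $N/10$ of the $q_i$. The sign of $\reg_S(q_i)$ is the sign of $\sum_{j\in I}c_jK(x_j,q_i)$, for some set $I$ of $m$ indices and some reals $c_j$. Record $+1$ when this sum is positive and $-1$ otherwise.

Homogeneous halfspaces in $\R^m$ have VC-dimension $m$. By Sauer's lemma, each $I$ gives at most $(eN/m)^m$ patterns, and so there are at most $(eN/m)^{2m}$ in all. Every $y$ is within Hamming distance $N/10$ of a pattern, and a Hamming ball of that radius has at most $2^{N/2}$ elements. Thus $(eN/m)^{2m}\ge2^{N/2}$, which forces $m\ge N/30$.
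\end{proof}

\begin{lemma}\label{lem:spread}
The domain $D$ contains points $x_1,\dots,x_N$ with $C/72\le N\le2C$ such that $\sum_{j\ne i}K(x_i,x_j)\le1/9$ for every $i$. With equal weights and $q_i=x_i$, they form an isolating family.
\end{lemma}
\begin{proof}
Choose $\mu$ on $D$ with $\En(\mu)\le2/C$, and draw $n=1+\lfloor C/36\rfloor$ independent points from it. For each $i$, the sum $\sum_{j\ne i}K(x_i,x_j)$ has mean at most $1/18$. So it is at most $1/9$ with probability at least $1/2$. In some outcome this holds for $N\ge n/2\ge C/72$ indices, and we keep those points. The uniform measure on them has energy at most $10/(9N)$, which gives $N\le2C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemmas~\ref{lem:isolate} and~\ref{lem:spread} give the bounds for subsets and for bits. For free coresets, use the same family. We may assume $N\ge2$. Suppose every $P^y$ has a free $\frac14$-coreset $S$ with at most $m\le N$ points. Scale its largest weight to $1$, put $\eta=1/40$, and round $S$ in three steps.
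\begin{enumerate}
\item Delete the points of weight less than $\eta e^{-\Delta^2}/N$. Their total share at any query in $D$ is at most $\eta$, so $\reg_S$ changes by at most $2\eta$.
\item Round each weight to an integer power of $e^\eta$. Move each location to a fixed representative of its cell, in the partition of Lemma~\ref{lem:cover} for $x_1,\dots,x_N$. Each share at each $x_i$ changes by a factor between $e^{-4\eta}$ and $e^{4\eta}$. So $\reg_S(x_i)$ changes by at most $e^{4\eta}-1\le5\eta$.
\item Round each value to a multiple of $\eta$ in $[-1,1]$. This changes $\reg_S$ by at most $\eta$.
\end{enumerate}
The total change at $x_i$ is at most $8\eta<3/10$. By~\eqref{eq:margin}, the rounded coreset still determines $y$. A rounded point has $\exp(O(H_N(\eta)))$ possible locations, $O(\Delta^2+\log N)$ possible weights, and $O(1)$ possible values. Since $\log N$ and $\log\Delta$ are $O(\Lambda)$, we get
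\[
2^N\le\exp\big(O(m\min\{d\Lambda,\Lambda^5\})\big).\qedhere
\]
\end{proof}

The two lemmas and the second claim of Theorem~\ref{thm:sample} give the following.

\begin{corollary}\label{cor:each}
Fix $\eps\in(0,1/4]$. Consider random subset coresets that have error at most $\eps M$ at each fixed query with probability $9/10$. On every domain $D$, their optimal worst-case size is $\Theta(\capa(D))$, with constants that depend only on $\eps$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The set $D\times B$ contains a copy of $D$. Subadditivity of $g$ and $v(2)\le4$ give $K((x,u),(x',u'))\ge e^{-4}K(x,x')$ on $D\times B$. Hence $C\le\capa(D\times B)\le e^4C$. By part (b), we may assume $\eps\le1/5000$.

Let $k=\lfloor(1500\eps)^{-2}\rfloor\ge8$, and take $x_1,\dots,x_N$ from Lemma~\ref{lem:spread}. Choose orthonormal vectors $e_{il}\in B$ for $i\le N$ and $l\le k$. Let $P$ consist of the points $(x_i,0)$ with weight $k$ and value $0$, and the points $(x_i,e_{il})$ with weight $1$ and value $1$. Thus $M=1$.

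Suppose a subset coreset $S$ has fewer than $Nk/2$ points. Then for some $i$, the set $I$ of indices $l$ with $(x_i,e_{il})\notin S$ has size $h>k/2$. Consider the two queries
\[
q_\pm=\Big(x_i,\ \pm h^{-1/2}\sum_{l\in I}e_{il}\Big)\in D\times B .
\]
Every point of $P$ other than these $h$ points is equidistant from $q_+$ and $q_-$. In particular, $\reg_S(q_+)=\reg_S(q_-)$.

Let $Z_\pm=\kde_P(q_\pm)$. Lemma~\ref{lem:spread} gives $Z_\pm\le2k\cdot\frac{10}9\le3k$. The points of value $0$ contribute the same amount $Z_0\ge k/e$ to both, and $\reg_P(q_\pm)=1-Z_0/Z_\pm$.

Each of the $h$ missing points is at distance $r_1=(2-2/\sqrt h)^{1/2}$ from $q_+$ and $r_2=(2+2/\sqrt h)^{1/2}$ from $q_-$. These satisfy $1\le r_1<r_2\le\sqrt3$ and $r_2-r_1\ge1/\sqrt h$. By convexity, $v$ has slope at least $1$ on $[1,\infty)$, and $v(r_2)\le3$ by~\eqref{eq:growth}. So
\[
Z_+-Z_-=h\big(e^{-v(r_1)}-e^{-v(r_2)}\big)\ge he^{-v(r_2)}\big(v(r_2)-v(r_1)\big)\ge e^{-3}\sqrt h .
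\]
Therefore
\[
\reg_P(q_+)-\reg_P(q_-)=\frac{Z_0(Z_+-Z_-)}{Z_+Z_-}\ge\frac1{9\sqrt2\,e^4\sqrt k}>\frac1{700\sqrt k}>2\eps .
\]
So $S$ has error greater than $\eps$ at one of the two queries.
\end{proof}

\subsection{Other Kernels}

Above a density threshold, the grid bound of~\cite{ZP17} needs only a Lipschitz kernel. Without the threshold the tail of the kernel matters, and the Gaussian is the borderline case among powers.

\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(a)] Let $K(p,q)=\exp(-|p-q|^a)$ with $a>2$, and let $D=[0,\Delta]$. Then $\capa(D)\le e\lceil\Delta\rceil$, but subset $\frac14$-coresets require $\frac1{60}(\Delta/4)^{a/2}$ points.
\item[(b)] For the Triangle and Epanechnikov kernels on $D=[0,2]$, subset $\frac14$-coresets have no size bound independent of $|P|$. This holds even if only queries with $\kde_P(q)>0$ are considered.
\end{enumerate}
\end{theorem}
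\begin{proof}
By Lemma~\ref{lem:isolate}, the lower bounds follow from isolating families.

(a) The capacity bound is Lemma~\ref{lem:cap}(a) below. Put $v(r)=r^a$, $b=\Delta/2$ and $h=2(\Delta/4)^{1-a/2}$. Take the points $x_j=jh$ in $[0,\Delta/4]$; there are at least $\frac12(\Delta/4)^{a/2}$ of them. Give them weights $w_j=\exp(-v'(b)x_j)$ and queries $q_j=x_j+b$. We have $v''\ge2(\Delta/4)^{a-2}$ on $[\Delta/4,\infty)$. So, with $u=x_i-x_j$,
\[
\frac{w_jK(x_j,q_i)}{w_iK(x_i,q_i)}=\exp\big(-v(b+u)+v(b)+v'(b)u\big)\le e^{-4(i-j)^2}.
\]
The sum over $j\ne i$ is less than $1/9$.

(b) Both kernels are positive exactly at distances less than $1$. For any $N$, take $x_j=j/(2N)$ and $q_j=x_j+1-1/(4N)$ for $1\le j\le N$. Then $K(x_j,q_i)>0$ exactly when $j\ge i$. With weights $w_j=\lambda^j$, we have $a_i(q_i)\to1$ as $\lambda\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

To apply Theorem~\ref{thm:main} to a domain, one only has to estimate its capacity.

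\begin{lemma}\label{lem:cap}
\begin{enumerate}
\item[(a)] For any increasing $v$, if $D$ is a union of $n$ sets of diameter at most $r$, then $\capa(D)\le ne^{v(r)}$.
\item[(b)] For the Gaussian kernel, a ball of radius $r$ in $\R^d$ has capacity at most $\min_{t\ge1}t^{d/2}e^{2r^2/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Make the sets $A_1,\dots,A_n$ disjoint. Then $\En(\mu)\ge e^{-v(r)}\sum_i\mu(A_i)^2\ge e^{-v(r)}/n$.

(b) Center the ball at $0$, and let $\nu$ be the centered normal distribution with covariance $\frac{t-1}2I$. Then
\[
\int K(x,q)\,d\nu(q)=t^{-d/2}e^{-\|x\|^2/t},\qquad\iint K\,d\nu\,d\nu=(2t-1)^{-d/2}\le t^{-d/2}.
\]
The Gaussian kernel is positive definite. For $\mu$ on the ball, the Cauchy--Schwarz inequality gives $t^{-d}e^{-2r^2/t}\le(\iint K\,d\mu\,d\nu)^2\le\En(\mu)\,t^{-d/2}$.
\end{proof}

\Paragraph{Time series and spatial data}
Let $d$ be constant, and let $n=O(\Delta^d)$ be the number of cells of the unit grid that meet $D$. Lemma~\ref{lem:cap}(a) gives $C=O(n)$. Conversely, choose one point of $D$ in each of these cells. Since $v(r)\ge r-1$, the uniform measure on these points has energy $O(1/n)$. Thus $C=\Theta(n)$, and the optimal subset size lies between $\Omega(n)$ and $O(\eps^{-2}n\log(2n))$. No factor of $1/\rho$ is needed for queries in $D$.

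\Paragraph{Softmax attention}
Let keys $k_i\in\R^d$ and values $y_i$ have norm at most $1$, and let queries have norm at most $R$. Attention returns $\sum_ie^{\langle k_i,q\rangle}y_i/\sum_ie^{\langle k_i,q\rangle}$. This is Gaussian kernel regression at $q/\sqrt{2R}$, with locations $x_i=\sqrt{R/2}\,k_i$ and weights $e^{\|x_i\|^2}$. The domain is the ball of radius $\sqrt{R/2}$. Taking $t=1$ and $t=2R/d$ in Lemma~\ref{lem:cap}(b) gives
\[
C\le e^R\quad\text{always},\qquad C\le(2eR/d)^{d/2}\quad\text{when }R\ge d/2 .
\]
The first bound gives weighted coresets of size $O(e^R\eps^{-2}(R+\log(1/\eps))^7)$ for all key and value dimensions, compared with $O(e^{2R}\eps^{-2})$ in~\cite{Coh26}. The second is polynomial in $R$ for each $d$.

\Paragraph{Histograms and polytopes}
Let $K$ be Gaussian, and let $D$ be the convex hull of $n\ge2$ points. We use Maurey's argument. Write a point of $D$ as the mean of a random vertex. The average of $t$ independent copies has mean squared distance at most $\Delta^2/t$ from it. So $D$ is covered by $n^t$ sets of diameter $2\Delta/\sqrt t$, and $\log C\le t\log n+4\Delta^2/t$.

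If $\Delta^2\ge\log n$, take $t=\lceil2\Delta/\sqrt{\log n}\rceil$. Otherwise use $\log C\le\Delta^2$. In both cases
\[
C\le\exp\big(5\Delta\sqrt{\log n}\big).
\]
For example, histograms with $d$ bins lie in a simplex. If the bandwidth gives $\Delta=\sqrt d$, they have coresets of size $\exp(O(\sqrt{d\log d}))$ at constant accuracy. An enclosing ball contains $2^{d-1}$ points at mutual distance at least $\Delta/4$, so its capacity is $\exp(\Omega(d))$. By Theorem~\ref{thm:main}(b), no worst-case bound for balls can give this result.

\section{Conclusion}

On a convex domain, kernel regression with an admissible kernel can be compressed without any assumption on the density of the data. The worst-case total sensitivity is exactly the capacity of the domain. The capacity also gives the coreset size at constant accuracy: up to constants for single queries, and up to polylogarithmic factors for all queries at once.

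Two questions remain open. We do not know whether the logarithms in Theorem~\ref{thm:main}(a) can be removed. Also, $\eps^{-2}$ is optimal only among bounds in terms of capacity and accuracy alone, and particular domains allow better rates. For the Gaussian kernel, a bound of $C\sqrt d/\eps$ up to logarithms would contain the known bounds for balls, and we have not proved it.

\appendix
\section{Covering the Queries of a Convex Domain}\label{ap:cover}

We first show that small capacity forces a convex set to be nearly low-dimensional.

\begin{lemma}\label{lem:flat}
We have $\Delta\le2C\Lambda$. Also, there are an affine subspace $F$ of dimension at most $2\Lambda$ and a radius $r\ge1$ such that $D$ lies within distance $r$ of $F$, and $2r\le v(2r)\le648\Lambda^2$.
\end{lemma}
\begin{proof}
Define $r_0$ by $v(r_0)=\Lambda$. Since $\Lambda>1$, inequality~\eqref{eq:growth} gives $1\le r_0\le\Lambda$. Suppose $D$ contains $n$ points at mutual distance at least $r_0$. The uniform measure on them shows that $1/C\le1/n+1/(4C)$, and so
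\begin{equation}\label{eq:pack}
n\le4C/3 .
\end{equation}
Applying this to points spaced along a longest segment in $D$ gives $\Delta\le2C\Lambda$.

Let $k=\lceil\log_2(2C)\rceil\le2\Lambda$ and $r=9\sqrt k\,r_0$. By~\eqref{eq:growth}, $2r\le v(2r)\le324k\Lambda\le648\Lambda^2$. Start from any $z_0\in D$. As long as possible, choose $z_j\in D$ at distance more than $r$ from the affine hull of $z_0,\dots,z_{j-1}$. If this stops before $z_k$ is chosen, the affine hull of the chosen points is the required $F$.

Otherwise $D$ contains the simplex on $z_0,\dots,z_k$, whose $k$-dimensional volume is at least $r^k/k!\ge(r/k)^k$. Take a maximal subset of this simplex with mutual distances at least $r_0$. The balls of radius $r_0$ around its points cover the simplex, and each has $k$-dimensional volume at most $(2\pi e/k)^{k/2}r_0^k$. So the subset has at least $(9/\sqrt{2\pi e})^k\ge2^k\ge2C$ points. This contradicts~\eqref{eq:pack}.
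\end{proof}

The next lemma is the perceptron argument of~\cite{Zha02}.

\begin{lemma}\label{lem:perceptron}
Let each of $e_1,\dots,e_m$ be a unit vector or zero, and let $0<\theta\le1$. The unit ball can be partitioned into at most $(2m+1)^{4/\theta^2}$ classes so that $|\langle u-\tilde u,e_j\rangle|\le\theta$ for all $j$, whenever $u$ and $\tilde u$ share a class.
\end{lemma}
\begin{proof}
Given $u$, start with $z=0$. While some $j$ has $|\langle u-z,e_j\rangle|>\theta/2$, take the least such $j$ and add $\pm(\theta/2)e_j$ to $z$, using the sign of that inner product. Each step decreases $\|u-z\|^2$ by at least $\theta^2/4$. So there are at most $4/\theta^2$ steps, and at most $(2m+1)^{4/\theta^2}$ possible final vectors $z$. Classify $u$ by its final vector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The bound on $\Delta$ is in Lemma~\ref{lem:flat}. We use two facts. First, if $s$ changes by at most $\delta^2\le1$, then $g(s)$ changes by at most $g(\delta^2)=v(\delta)\le\delta$. Second, for $0<\gamma\le\Delta$, a set of diameter at most $\Delta$ in $\R^k$ can be partitioned into $(O(\Delta/\gamma))^k$ sets of diameter at most $\gamma$.

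\Paragraph{The bound involving $d$}
Partition $D$ into sets of diameter at most $\eta^2/(2\Delta)$. Within one set, $\|x_j-q\|^2$ varies by at most $\eta^2$, so $V(x_j-q)$ varies by at most $\eta$. The logarithm of the number of sets is $O(d(\Lambda+\log(1/\eta)))$.

\Paragraph{The dimension-free bound}
Take $F$ and $r$ from Lemma~\ref{lem:flat}, and place the origin in $F$. Write $x=x'+x''$ with $x'\in F$ and $x''\perp F$. Then $\|x''\|\le r$ for $x\in D$. Set $\delta=\eta/4$ and $\theta=\eta/(8v(2r))$.

For $q\in D$, let $i$ be the least index that minimizes $\|q''-x_i''\|$. Write
\[
q''-x_i''=hu,\qquad x_j''-x_i''=\ell_je_j ,
\]
where $h,\ell_j\in[0,2r]$ are the lengths of these vectors. Each of $u$ and $e_j$ is a unit vector, or is zero when the length is zero. Define the cell of $q$ by four items:
\begin{enumerate}
\item the set containing $q'$, in a partition of the projection of $D$ into sets of diameter at most $\delta^2/(2\Delta)$;
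\item the index $i$;
\item the interval containing $h$, in a partition of $[0,2r]$ into intervals of length at most $\delta^2/(8r)$;
\item the class of $u$ in Lemma~\ref{lem:perceptron}, for the vectors $e_1,\dots,e_m$ determined by $i$.
\end{enumerate}
The logarithm of the number of cells is
\[
O\big(\Lambda\log(2\Delta/\eta)+\log m+\log(2r/\eta)+\theta^{-2}\log m\big)=O(\Lambda^4\eta^{-2}\log m).
\]

Let $q$ and $\tilde q$ share a cell, and fix $j$. Put
\[
\alpha=\|x_j'-q'\|^2,\qquad\beta=\|x_j''-q''\|^2=\ell_j^2+h^2-2\ell_jh\langle u,e_j\rangle,
\]
so that $V(x_j-q)=g(\alpha+\beta)$. Use tildes for the same quantities at $\tilde q$. The first item gives $\tilde\alpha\le\alpha+\delta^2$. The choice of $i$ gives $h\le\sqrt\beta$, and hence $\ell_j\le h+\sqrt\beta\le2\sqrt\beta$. Therefore
\begin{align*}
\tilde\beta-\beta&=(\tilde h^2-h^2)-2\ell_j(\tilde h-h)\langle\tilde u,e_j\rangle-2\ell_jh\langle\tilde u-u,e_j\rangle\\
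&\le8r|\tilde h-h|+2\ell_jh\theta\ \le\ \delta^2+4\theta\beta .
\end{align*}
Since $g$ is concave with $g(0)=0$, and $\beta\le4r^2$,
\[
g(\alpha+\beta+4\theta\beta)-g(\alpha+\beta)\le g(\beta+4\theta\beta)-g(\beta)\le4\theta g(\beta)\le4\theta v(2r)=\eta/2 .
\]
Together with subadditivity, this gives
\[
V(x_j-\tilde q)\le g(\alpha+\beta+4\theta\beta)+2g(\delta^2)\le V(x_j-q)+\eta/2+2\delta=V(x_j-q)+\eta .
\]
Exchanging $q$ and $\tilde q$ gives the reverse inequality.
\end{proof}

\end{document}
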